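# High Dimensional Expectation-Maximization Algorithm: A Short Proof of Geometric Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Gu, Ning and Liu (2014) proved that the expectation-maximization (EM) algorithm with a truncation step approaches a sparse parameter geometrically, up to statistical error. We give a short, self-contained proof of this theorem for both implementations of the M-step. (i) The truncation step is controlled by one retained coordinate, found by the pigeonhole principle. This gives explicit constants and removes the requirements on sparsity and sample size that degenerate as the basin of attraction grows. (ii) As a supplement, we derive the asymptotic normality of their score and Wald statistics from a single expansion.

## 1 Introduction

The EM algorithm (Dempster et al., 1977) fits latent variable models whose likelihoods are usually not concave, so its statistical guarantees must concern the iterates themselves. Balakrishnan et al. (2017) obtained such guarantees when the dimension $d$ is small relative to the sample size $n$. Wang, Gu, Ning and Liu (2014), henceforth WGNL, treated $d\gg n$ and an $s^*$-sparse parameter $\beta^*$ by keeping only the $\widehat s$ largest entries after each M-step. Their main result, Theorem 3.4, has the form

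$$\|\beta^{(t)}-\beta^*\|_2\le \underbrace{\rho^{t/2}R}_{\text{Optimization Error}}+\underbrace{O\big(\sqrt{\widehat s}\,\epsilon/(1-\sqrt\rho)\big)}_{\text{Statistical Error}}. \tag{1.1}$$

Here $\rho$ is the contraction factor of the population M-step, $R$ is the radius of the basin of attraction, and $\epsilon$ is the entrywise error of the sample M-step.

The difficulty is that truncation can increase the error, and that the retained entries are selected from a noisy vector. WGNL handle this in their Lemma 5.1, whose proof normalizes the vectors, tracks an angle and solves several quadratic inequalities over 28 numbered displays. This paper offers the following.

- We prove their Theorem 3.4 from one observation. At least $\widehat s-s^*$ retained coordinates lie outside the true support, so one of them is small, and every discarded coordinate is smaller still. A triangle inequality then completes the analysis of truncation. No thresholding bound or convergence theorem is quoted.
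- We give a joint proof of their inference results, Theorems 4.6 and 4.7. This part is independent of the first and uses standard techniques.

For exact maximization, WGNL use without comment that the population M-step stays in the basin. We state this explicitly. It is automatic in their applications (§3.2), and the theorem is false without it (§A).

**Comparison with Related Work:** The angle argument of WGNL resembles the analysis of the truncated power method by Yuan and Zhang (2013). It produces two side conditions involving $\kappa=R/\|\beta^*\|_2$, which persist in later work on robust and private EM (Wang et al., 2020; Zhang and Zhang, 2021). Our proof replaces them by $\widehat s\ge2s^*$.

A shorter route than that of WGNL can be assembled from the literature on hard thresholding. The classical argument on the union of two supports (Blumensath and Davies, 2009; see also Chen and Maleki, 2026, Lemma A.1) loses a factor of 2, which is too much when $\rho\ge1/2$. Factors tending to 1 follow from Li et al. (2016), from the relative concavity computed by Liu and Barber (2020), and from Shen and Li (2018), who find the sharp constant by optimizing over four blocks of coordinates.

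The simplest such route that we know uses Lemma 1 of Jain et al. (2014) and the triangle inequality, a combination noted by Shen and Li. One compares average squared entries over blocks, restricts to the union of supports, and maximizes over their overlap to obtain the factor $1+\sqrt{s^*/\widehat s}$. One then separates the noise and converts its coefficient to the required form. We keep the triangle inequality on the union of supports and replace the other steps by a comparison with one coordinate. That comparison is entrywise, so it absorbs the entrywise noise directly. Bounding an order statistic by a norm is a familiar device in sparse approximation, and we claim no improvement of the sharp thresholding constant.

The contraction of the population M-step is due to Balakrishnan et al. (2017). For gradient ascent, WGNL quote a result of Nesterov (2004) about functions on the whole space, although their assumptions hold only on a ball. We prove what is needed by a geometric form of the four-inequality argument of Wachsmuth and Wachsmuth (2022, Lemma 2.1). Their localization and chaining are unnecessary here because $\beta^*$ is the center of the ball.

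**Notation:** The vector $x_{\mathcal S}$ agrees with $x$ on $\mathcal S$ and vanishes elsewhere. The support of $\beta^*$ is $\mathcal S^*$, with $|\mathcal S^*|=s^*\ge1$. The largest absolute entry of a matrix $A$ is $\|A\|_{\infty,\infty}$.

We recall the procedures in §2, state the results in §3 and §4, and prove them in §5. The whole proof of the main theorem is in §5.1.

## 2 Methodology

Both procedures in this section are those of WGNL.

### 2.1 High Dimensional EM Algorithm

Let $f_\beta(y,z)$, $\beta\in\mathbb R^d$, be the joint density of an observed $Y$ and a latent $Z$, and let $k_\beta(z\mid y)$ be the conditional density. For i.i.d. observations drawn under $\beta^*$, put

$$Q_n(\beta';\beta)=\frac1n\sum_{i=1}^n\int k_\beta(z\mid y_i)\log f_{\beta'}(y_i,z)\,\mathrm dz,\qquad Q=\mathbb E\,Q_n .$$

These functions are taken to be differentiable in the first argument, with gradient $\nabla_1$. The maximization and gradient ascent implementations of the M-step are, respectively,

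$$M_n(\beta)=\operatorname*{argmax}_{\beta'}Q_n(\beta';\beta),\qquad M_n(\beta)=\beta+\eta\nabla_1Q_n(\beta;\beta).$$

Replacing $Q_n$ by $Q$ defines the population M-step $M$.

For $\widehat s\le d$, let $H(x)=x_{\mathcal S}$, where $\mathcal S$ indexes $\widehat s$ entries of $x$ of largest magnitude, with ties broken by any fixed rule. The algorithm with resampling (Algorithm 4 of WGNL) splits the data into $T$ batches of size $n/T$. From a fixed $\beta^{\rm init}$ it computes

$$\beta^{(0)}=H(\beta^{\rm init}),\qquad \beta^{(t+1)}=H\big(M_{n/T}(\beta^{(t)})\big),\quad t=0,\dots,T-1, \tag{2.1}$$

using a fresh batch at each step. The output is $\widehat\beta=\beta^{(T)}$.

### 2.2 Asymptotic Inference

Write $\beta=(\alpha,\gamma^\top)^\top$, with $\alpha$ the scalar of interest. Let $g(\beta)=\nabla_1Q_n(\beta;\beta)$ and $T_n(\beta)=\nabla g(\beta)$. By Fisher's identity, these are the gradient and Hessian of the average observed log-likelihood. The Dantzig selector of WGNL can be written as

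$$v(\beta)\in\operatorname{argmin}\big\{\|v\|_1:\ v_\alpha=1,\ \|[T_n(\beta)v]_\gamma\|_\infty\le\lambda\big\}. \tag{2.2}$$

The decorrelated score, estimated information and one-step estimator are

$$S_n(\beta)=v(\beta)^\top g(\beta),\qquad J_n(\beta)=-v(\beta)^\top T_n(\beta)v(\beta),\qquad \bar\alpha=\widehat\alpha-\frac{S_n(\widehat\beta)}{[T_n(\widehat\beta)v(\widehat\beta)]_\alpha}.$$

## 3 Theory of Computation and Estimation

Let $\mathcal B=\{\beta:\|\beta-\beta^*\|_2\le R\}$ with $R>0$. The three conditions below are numbered as in WGNL.

**Condition 3.1** (Lipschitz-Gradient). The version matching the implementation holds for all $\beta\in\mathcal B$.

- For maximization, $M(\beta)\in\mathcal B$ and
$$\|\nabla_1Q(M(\beta);\beta^*)-\nabla_1Q(M(\beta);\beta)\|_2\le\gamma_1\|\beta-\beta^*\|_2. \tag{3.1}$$
- For gradient ascent,
$$\|\nabla_1Q(\beta;\beta^*)-\nabla_1Q(\beta;\beta)\|_2\le\gamma_2\|\beta-\beta^*\|_2. \tag{3.2}$$

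The inclusion $M(\beta)\in\mathcal B$ is the tacit requirement mentioned in §1. WGNL use it in their (B.34) and (B.35), where the next condition is applied at $M(\beta)$.

**Condition 3.2** (Concavity-Smoothness). With $F=Q(\cdot;\beta^*)$ and $0<\nu\le\mu$, all $u,z\in\mathcal B$ satisfy

$$-\frac\mu2\|u-z\|_2^2\le F(u)-F(z)-\langle\nabla F(z),u-z\rangle\le-\frac\nu2\|u-z\|_2^2. \tag{3.3}$$

**Condition 3.3** (Statistical-Error). For each fixed $\widehat s$-sparse $\beta\in\mathcal B$, we have $\|M_{n/T}(\beta)-M(\beta)\|_\infty\le\epsilon$ with probability at least $1-\delta/T$.

### 3.1 Main Results

Set $\eta=2/(\mu+\nu)$, and define

$$\rho=\frac{\gamma_1}{\nu}\ \text{ for maximization},\qquad \rho=1-2\,\frac{\nu-\gamma_2}{\nu+\mu}\ \text{ for gradient ascent}.$$

WGNL state the following theorem with unspecified absolute constants $C\ge1$ and $C'>0$. We prove it for every $C\ge1$ and $C'\ge2$.

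**Theorem 3.4** (WGNL). Let $R=\kappa\|\beta^*\|_2$ with $\kappa\in(0,1)$. Suppose that Conditions 3.1–3.3 hold, $\rho\in(0,1)$, $\|\beta^{\rm init}-\beta^*\|_2\le R/2$, and

$$\widehat s=\left\lceil C\max\left\{\frac{16}{(1/\rho-1)^2},\ \frac{4(1+\kappa)^2}{(1-\kappa)^2}\right\}s^*\right\rceil, \tag{3.4}$$

$$\Big(\sqrt{\widehat s}+\frac{C'\sqrt{s^*}}{\sqrt{1-\kappa}}\Big)\epsilon\le\min\left\{(1-\sqrt\rho)^2R,\ \frac{(1-\kappa)^2}{2(1+\kappa)}\|\beta^*\|_2\right\}. \tag{3.5}$$

Then, with probability at least $1-\delta$, for all $t=1,\dots,T$,

$$\|\beta^{(t)}-\beta^*\|_2\le\rho^{t/2}R+\frac{\big(\sqrt{\widehat s}+C'\sqrt{s^*}/\sqrt{1-\kappa}\big)\epsilon}{1-\sqrt\rho}. \tag{3.6}$$

The argument gives a stronger statement in which $\kappa$ does not appear. Put

$$p=\sqrt{\frac{s^*}{\widehat s-s^*}},\qquad \xi=\big(\sqrt{\widehat s}+2\sqrt{s^*}\big)\epsilon .$$

**Theorem 3.5.** Suppose that Conditions 3.1–3.3 hold, $\widehat s\ge2s^*$ and $\|\beta^{\rm init}-\beta^*\|_2\le R/2$. Let $\theta$ satisfy $(1+p)\rho\le\theta<1$ and $\xi\le(1-\theta)R$. Then, with probability at least $1-\delta$, for all $t=0,\dots,T$,

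$$\|\beta^{(t)}-\beta^*\|_2\le r_t:=\theta^tR+(1-\theta^t)\frac{\xi}{1-\theta}. \tag{3.7}$$

*Proof.* Both theorems are proved in §5.1. □

Theorem 3.4 follows by taking $\theta=\sqrt\rho$. In particular, the second entry of the maximum in (3.4) can be replaced by 4, the second entry of the minimum in (3.5) can be deleted, and $(1-\sqrt\rho)^2$ can be relaxed to $1-\sqrt\rho$.

### 3.2 Implications for Specific Models

The inclusion $M(\beta)\in\mathcal B$ follows from the other hypotheses whenever $F$ is concave on $\mathbb R^d$. Indeed, let $\beta\in\mathcal B$ and $m=M(\beta)$. Since $\nabla_1Q(m;\beta)=0$, (3.1) gives $\|\nabla F(m)\|_2\le\gamma_1R<\nu R$. Along any ray from the maximizer $\beta^*$ of $F$, the slope of $F$ is at most $-\nu R$ at distance $R$ by (3.3), and it remains so farther out by concavity. Hence $m\in\mathcal B$.

WGNL apply maximization to the Gaussian mixture and mixture of regression models, and in both $F$ is a concave quadratic. For regression with missing covariates they use gradient ascent, where no inclusion is required. Our proof uses the sample M-step only through Condition 3.3 and the independence of the batches, so it also covers their modified M-step for mixture of regression. Theorem 3.4 as stated here can therefore be used wherever they invoke theirs.

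## 4 Theory of Inference

Let $I$ be the Fisher information at $\beta^*$. Under the usual regularity, also assumed by WGNL, $\sqrt n\,g(\beta^*)$ has mean zero and covariance $I=-\mathbb E\,T_n(\beta^*)$. Define

$$w^*=I_{\gamma,\gamma}^{-1}I_{\gamma,\alpha},\qquad v^*=(1,-w^{*\top})^\top,\qquad s_w=\max\{\|w^*\|_0,1\},\qquad \sigma^2=v^{*\top}Iv^*.$$

Then $Iv^*=(\sigma^2,0,\dots,0)^\top$.

**Condition 4.1.** $\|\widehat\beta-\beta^*\|_1=O_{\mathbb P}(\zeta^{\rm EM})$.

**Condition 4.2.** $\|g(\beta^*)\|_\infty=O_{\mathbb P}(\zeta^{\rm G})$.

**Condition 4.3.** $\|T_n(\beta^*)+I\|_{\infty,\infty}=O_{\mathbb P}(\zeta^{\rm T})$.

**Condition 4.4.** $\|T_n(\beta)-T_n(\beta^*)\|_{\infty,\infty}=O_{\mathbb P}(\zeta^{\rm L})\,\|\beta-\beta^*\|_1$, uniformly in $\beta$.

**Assumption 4.5.** The eigenvalues of $I$ lie between positive constants $\rho_{\min}$ and $\rho_{\max}$. For a sufficiently large constant $C$, we have $\lambda=C(\zeta^{\rm T}+\zeta^{\rm L}\zeta^{\rm EM})\|v^*\|_1$, and

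$$\|v^*\|_1s_w\lambda=o(1),\qquad s_w\lambda\zeta^{\rm G}=o(n^{-1/2}),\qquad\lambda\zeta^{\rm EM}=o(n^{-1/2}).$$

We adopt three conventions on which the proofs in §§C.2–C.4 of WGNL also rely. The $O_{\mathbb P}$ bounds hold with fixed constants with probability tending to one. The sparsity $s_w$ is at least 1. Finally, the i.i.d. summands of $v^{*\top}g(\beta^*)$ satisfy Lindeberg's condition, which the central limit theorem requires because their law changes with $n$.

### 4.1 Main Results

**Theorem 4.6** (WGNL, Theorems 4.6 and 4.7). Under these hypotheses,

$$\sqrt n\,(\bar\alpha-\alpha^*)\,J_n(\widehat\beta)^{1/2}\xrightarrow{D}N(0,1).$$

If $\alpha^*=0$ and $\widehat\beta_0=(0,\widehat\gamma^\top)^\top$, then also $\sqrt n\,S_n(\widehat\beta_0)/J_n(\widehat\beta_0)^{1/2}\xrightarrow{D}N(0,1)$.

*Proof.* The argument is in §5.2. □

## 5 Proof of Main Results

### 5.1 Proof of Results for Computation and Estimation

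The first lemma treats truncation. In its application, $y$ is the population update and $x$ is the sample update.

**Lemma 5.1.** If $\widehat s>s^*$, $\|y-\beta^*\|_2\le r$ and $\|x-y\|_\infty\le\epsilon$, then

$$\|H(x)-\beta^*\|_2\le(1+p)\,r+\big(\sqrt{\widehat s}+2\sqrt{s^*}\big)\epsilon .$$

*Proof.* Let $\mathcal S$ be the retained set. The set $\mathcal S\setminus\mathcal S^*$ has at least $\widehat s-s^*$ elements, and the sum of $y_j^2$ over it is at most $r^2$. So some $j\in\mathcal S$ has $|y_j|\le r/\sqrt{\widehat s-s^*}$. Every $i\notin\mathcal S$ then satisfies

$$|y_i|\le|x_i|+\epsilon\le|x_j|+\epsilon\le r/\sqrt{\widehat s-s^*}+2\epsilon .$$

Consequently the three terms on the right of

$$x_{\mathcal S}-\beta^*=(x-y)_{\mathcal S}+(y-\beta^*)_{\mathcal S\cup\mathcal S^*}-y_{\mathcal S^*\setminus\mathcal S}$$

have norms at most $\sqrt{\widehat s}\,\epsilon$, $\ r$ and $pr+2\sqrt{s^*}\,\epsilon$. □

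The second lemma is the population contraction. One inequality serves both implementations.

**Lemma 5.2.** Under Conditions 3.1 and 3.2, $\|M(\beta)-\beta^*\|_2\le\rho\|\beta-\beta^*\|_2$ for all $\beta\in\mathcal B$.

*Proof.* Jensen's inequality gives $F(\beta)-F(\beta^*)=\mathbb E\log(f_\beta/f_{\beta^*})(Y,Z)\le0$ for every $\beta$, so $\nabla F(\beta^*)=0$. Within this proof, move the origin to $\beta^*$. With $L=1-\eta\nu=\eta\mu-1$, we claim that

$$\|z+\eta\nabla F(z)\|_2\le L\|z\|_2\qquad\text{for all }z\in\mathcal B. \tag{5.1}$$

By (3.3), for $u\in\mathcal B$ the function $\|u\|_2^2/2+\eta F(u)$ is within $L\|u-z\|_2^2/2$ of its tangent plane at $z$, and within $L\|u\|_2^2/2$ of its tangent plane at $0$. The difference $a$ of these two planes is affine, with gradient $z+\eta\nabla F(z)$. The sphere with diameter $[0,z]$ lies in $\mathcal B$, and on it Pythagoras' theorem gives

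$$|a(u)|\le\frac L2\big(\|u\|_2^2+\|u-z\|_2^2\big)=\frac L2\|z\|_2^2 .$$

The maximum and minimum of $a$ on this sphere differ by $\|\nabla a\|_2\|z\|_2$, which proves (5.1).

For gradient ascent, (5.1) and (3.2) give $\|M(\beta)\|_2\le(L+\eta\gamma_2)\|\beta\|_2=\rho\|\beta\|_2$.

For maximization, $m=M(\beta)$ satisfies $\nabla_1Q(m;\beta)=0$, so $\|\nabla F(m)\|_2\le\gamma_1\|\beta\|_2$ by (3.1). By (5.1), $\eta\|\nabla F(m)\|_2\ge(1-L)\|m\|_2=\eta\nu\|m\|_2$. Hence $\|m\|_2\le(\gamma_1/\nu)\|\beta\|_2$. □

**Proof of Theorem 3.5:** The radii in (3.7) satisfy $r_0=R$, $r_{t+1}=\theta r_t+\xi$ and $r_t\le R$. Let $\mathcal E_t$ be the event $\|\beta^{(t)}-\beta^*\|_2\le r_t$. Since $p\le1$, Lemma 5.1 with $x=y=\beta^{\rm init}$, $r=R/2$ and zero noise shows that $\mathcal E_0$ always holds.

Condition on the batches used before step $t$, and suppose that $\mathcal E_t$ holds. Then $\beta^{(t)}$ is a fixed $\widehat s$-sparse point of $\mathcal B$. By Condition 3.3, the vectors $x=M_{n/T}(\beta^{(t)})$ and $y=M(\beta^{(t)})$ satisfy $\|x-y\|_\infty\le\epsilon$ with probability at least $1-\delta/T$. In that case Lemmas 5.1 and 5.2 give

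$$\|\beta^{(t+1)}-\beta^*\|_2\le(1+p)\rho\,r_t+\xi\le r_{t+1}.$$

Thus $\mathbb P(\mathcal E_t\setminus\mathcal E_{t+1})\le\delta/T$. Summing over the time of the first failure completes the proof. □

**Proof of Theorem 3.4:** By (3.4), $\widehat s\ge4s^*$, so $p\le\frac43\sqrt{s^*/\widehat s}\le1$. Using the first entry of the maximum in (3.4),

$$(1+p)^2\le1+3p\le1+4\sqrt{s^*/\widehat s}\le1/\rho .$$

Hence $(1+p)\rho\le\sqrt\rho$. Since $C'\ge2$, the number $\xi$ is at most the left side of (3.5), and so at most $(1-\sqrt\rho)R$. Theorem 3.5 with $\theta=\sqrt\rho$ yields (3.6). □

### 5.2 Proof of Results for Inference

The argument follows the pattern of Ning and Liu (2017) and Neykov et al. (2018). As in Cai et al. (2011), we transfer the constraint in (2.2) to the population matrix. This avoids a restricted eigenvalue bound for $T_n$.

**Proof of Theorem 4.6:** Let $\Delta=\|\widehat\beta-\beta^*\|_1$, and let $K$ be the closed $\ell_1$-ball of radius $\Delta$ about $\beta^*$. Let $\widetilde\beta$ be $\widehat\beta$ for the Wald statistic and $\widehat\beta_0$ for the score statistic. In both cases $\widetilde\beta\in K$. Write $\widehat v=v(\widetilde\beta)$.

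By Conditions 4.1, 4.3 and 4.4, with probability tending to one,

$$\sup_{\beta\in K}\|T_n(\beta)+I\|_{\infty,\infty}\,\|v^*\|_1\le\lambda .$$

We work on this event. Since $(Iv^*)_\gamma=0$, the vector $v^*$ is feasible in (2.2). Therefore $\|\widehat v\|_1\le\|v^*\|_1$, and

$$\|(T_n(\beta)+I)\widehat v\|_\infty\le\lambda\qquad\text{for all }\beta\in K. \tag{5.2}$$

Put $b=-T_n(\widetilde\beta)\widehat v$. Then $\|b_\gamma\|_\infty\le\lambda$ by (2.2), and $\|b-I\widehat v\|_\infty\le\lambda$ by (5.2).

**Analysis of the Direction:** Let $h=\widehat v-v^*$, so $h_\alpha=0$. As $\|\widehat v\|_1\le\|v^*\|_1$, at least half of the $\ell_1$-norm of $h$ lies on the support of $w^*$. Hence $\|h\|_1^2\le4s_w\|h\|_2^2$. Also

$$\rho_{\min}\|h\|_2^2\le h^\top Ih=h^\top I\widehat v\le2\lambda\|h\|_1 .$$

Together these give $\|h\|_1\le8s_w\lambda/\rho_{\min}$.

**Analysis of the Variance:** Since $v^{*\top}I\widehat v=\sigma^2$, consecutive numbers in the list

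$$\sigma^2,\qquad v^{*\top}b,\qquad b_\alpha,\qquad \widehat v^\top b=J_n(\widetilde\beta)$$

differ by at most $\lambda\|v^*\|_1=o(1)$. As $\sigma^2\ge\rho_{\min}$, both $b_\alpha/\sigma^2$ and $J_n(\widetilde\beta)/\sigma^2$ tend to 1 in probability.

**Analysis of the Score:** Apply the mean value theorem to the scalar function $\widehat v^\top g(\cdot)$ between $\beta^*$ and $\widetilde\beta$. By (5.2), its gradient on $K$ is within $2\lambda$ of $-b$ in every entry. Thus

$$\big|S_n(\widetilde\beta)+b_\alpha(\widetilde\alpha-\alpha^*)-v^{*\top}g(\beta^*)\big|\le\|h\|_1\|g(\beta^*)\|_\infty+3\lambda\Delta=o_{\mathbb P}(n^{-1/2}).$$

The quantity $S_n(\widetilde\beta)+b_\alpha(\widetilde\alpha-\alpha^*)$ equals $S_n(\widehat\beta_0)$ in the score case and $b_\alpha(\bar\alpha-\alpha^*)$ in the Wald case. The central limit theorem gives $\sqrt n\,v^{*\top}g(\beta^*)/\sigma\xrightarrow{D}N(0,1)$, and Slutsky's theorem gives both conclusions. □

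## 6 Conclusion

Retaining more coordinates than the true sparsity forces one retained coordinate to be small, and that coordinate bounds everything the truncation discards. With the population contraction and a scalar recursion, this proves the convergence theorem of WGNL with explicit constants and weaker requirements on $\widehat s$ and $\epsilon$.

## A Necessity of the Inclusion in Condition 3.1

This example is not used in the proofs. It shows that Theorem 3.4 fails for maximization if $M(\beta)\in\mathcal B$ is omitted.

Take $\beta^*=(4,0,\dots,0)^\top$ and $\kappa=1/4$, so $R=1$. Let $\widehat s$ be given by (3.4) with $\rho=1/2$, and let $d=\widehat s$, so that $H$ is the identity. Choose smooth functions $a,b$ on $\mathbb R$ with $|b'|\le1$,

$$(a,b)(u)=(u,u),\qquad(a,b)(100+u)=(-u,\ u+1/2)\qquad\text{for }|u|\le10,$$

and $|a|\ge10$ outside these two intervals. Write $x=\beta_1-4$. Let the observed $Y_1\sim N(a(x),1)$ and $Y_j\sim N(\beta_j,1/2)$, $j\ge2$, and the latent $Z\sim N(b(x),1)$ all be independent. Up to a constant,

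$$Q(\widetilde\beta;\beta)=-\tfrac12a(\widetilde x)^2-\tfrac12\big(b(\widetilde x)-b(x)\big)^2-\sum_{j\ge2}\widetilde\beta_j^{\,2}.$$

So (3.3) holds with $\mu=\nu=2$, and (3.1) holds with $\gamma_1=1$.

For $\beta\in\mathcal B$, the sample M-step sets $\widetilde\beta_j=\bar Y_j$ for $j\ge2$ and minimizes $(a(\widetilde x)-\bar Y_1)^2+(b(\widetilde x)-x)^2$. The population step does the same with the sample mean $\bar Y$ replaced by $0$. If $|\bar Y_1|<1/4$, the only candidates are

$$\widetilde x=(x+\bar Y_1)/2\qquad\text{and}\qquad \widetilde x=100+(x-1/2-\bar Y_1)/2 .$$

The objective at the second minus the objective at the first is $2(\bar Y_1-1/4)(x-1/4)$. With ties resolved in favor of the first, both steps choose the second exactly when $x>1/4$. Hence $\|M_n(\beta)-M(\beta)\|_\infty\le\|\bar Y\|_\infty$, and Condition 3.3 holds for any $\epsilon,\delta>0$ once $n$ is large.

Now choose $\epsilon$ satisfying (3.5) and start from $\beta^{\rm init}=(4.5,0,\dots,0)^\top$. With probability tending to one, $\|\beta^{(1)}-\beta^*\|_2>99$, whereas the right side of (3.6) is at most 1.
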